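\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf{1}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sa}{\mathrm{s.a.}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\smin}{\mathrm{s}_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Spectral edges of quadratic free operators]
{Spectral edges of noncentered \\ and quadratic free operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

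\begin{abstract}
Parmaks\i z and van Handel found variational formulas for the two outer
spectral edges of $xx^*+b\otimes\id$, where $x$ is a centered linear
combination of free semicircular variables with matrix coefficients. We
remove the centering assumption and, more generally, give explicit
formulas of the same kind for every self-adjoint polynomial of degree at
most two in a free semicircular family with matrix coefficients. The mean
enters only through a linear matrix equation. In particular, for arbitrary
mean and covariance, the squared smallest singular value of $x$ is an
explicit supremum over all negative definite matrices. The same objective
function, optimized over suitably ordered pairs of arguments, also
determines the interior edges, and hence the whole spectrum.
\end{abstract}

\maketitle

\section{Introduction}

A $d\times m$ random matrix whose entries are jointly Gaussian has the
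form $X=a_0+\sum_{i=1}^n a_i\xi_i$, with $a_0,\ldots,a_n\in\CC^{d\times m}$
and independent standard Gaussians $\xi_i$. Replacing the $\xi_i$ by a
free semicircular family $s_1,\ldots,s_n$ gives its free model
\begin{equation}
\label{eq:x}
	x = a_0\otimes\id+\sum_{i=1}^n a_i\otimes s_i.
\end{equation}
The theory of intrinsic freeness \cite{BBV23,BCSV24} shows that, under
mild conditions on the covariance, the singular values of $X$ are close to
those of $x$. To use this theory, one must be able to locate the spectrum
of $xx^*$ and of related operators.

Write $\lmax$ and $\lmin$ for the largest and smallest points of the
spectrum, and $\smin(x)=\lmin(xx^*)^{1/2}$. If the $a_i$ are self-adjoint,
Lehner \cite{Leh99} proved that
\begin{equation}
\label{eq:lehner}
	\lmax(x)=\inf_{z>0}\lmax\Bigg(a_0+z^{-1}+\sum_{i=1}^n a_iza_i\Bigg).
\end{equation}
The following counterpart for rectangular coefficients is the main
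result of \cite{PvH25}.

\begin{thm}[Parmaks\i z--van Handel]
\label{thm:pvh}
Suppose that $a_0=0$, let $b\in\CC^{d\times d}_{\sa}$, and set
$h_0(z)=b+z^{-1}+\sum_i a_i(\id-\sum_j a_j^*za_j)^{-1}a_i^*$. Then
\begin{align*}
	\lmax(xx^*+b\otimes\id)&=
	\inf_{z>0,\ \sum_j a_j^*za_j<\id}\lmax(h_0(z)),\\
	\lmin(xx^*+b\otimes\id)&=\sup_{z<0}\,\lmin(h_0(z)).
\end{align*}
In both formulas, it suffices to consider $z$ with $h_0(z)\in\RR\id$.
\end{thm}

The assumption $a_0=0$ excludes signal-plus-noise models. It also excludes
the quantity $\smin(x-\mu\id)$, which describes the pseudospectrum of $x$
when $d=m$. For the largest singular value this is a minor matter, as
\eqref{eq:lehner} can be applied to the self-adjoint dilation of $x$. The
smallest singular value, however, lies in the interior of the spectrum of
the dilation, about which \eqref{eq:lehner} says nothing. Lehner
\cite[\S5.2]{Leh99} gives a procedure that computes the norm of any
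quadratic polynomial in principle, but it passes through an auxiliary
factorization of a matrix whose size grows with $n$. The purpose of
\cite{PvH25} was to replace that procedure by an explicit formula in the
centered case.

In this note we do so for every self-adjoint quadratic polynomial, and we
show that the resulting objective function also determines the interior
edges.

Several related results are known. For scalar coefficients, Fronk,
Kr\"uger and Nemish \cite{FKN23} showed that the Cauchy transform of a
quadratic polynomial has a rational inverse, whose critical points give
the edges; our function $h$ is a matrix version of theirs. The case of
i.i.d.\ noise with a general mean is treated in \cite{DS07}. Montanari and
Saeed \cite{MS26} give formulas for the outer edges of centered, isotropic
block Wishart matrices with indefinite weights, in which the derivative of
the objective is constrained to be positive; see also
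\cite[Appendix~B]{KMP26}. They report van Handel's observation that the
method of \cite{PvH25} extends to indefinite weights. Stojnic \cite{Sto26}
proves variational lower bounds for the largest singular value of
Kronecker--Gaussian matrices, including noncentered ones. Semidefinite and
dual forms of \eqref{eq:lehner} appear in \cite{Kun26,CY26}.

\subsection{Main result}

From now on we abbreviate $a\otimes\id$ to $a$, and sums without limits
run from $1$ to $n$. Let $x$ be as in \eqref{eq:x}, with $a_0$ arbitrary.
Fix $b\in\CC^{d\times d}_{\sa}$ and $J\in\CC^{m\times m}_{\sa}$ with
$J^2=\id$, and let
\begin{equation}
\label{eq:P}
	P = xJx^*+b.
\end{equation}
Every self-adjoint polynomial of degree at most two in $s_1,\ldots,s_n$
with coefficients in $\CC^{d\times d}$ is of this form. Indeed, with
$s_0=\id$, it equals $\sum_{i,j=0}^n q_{ij}\otimes s_is_j$ for a
self-adjoint block matrix $(q_{ij})$, and diagonalizing this matrix gives
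$q_{ij}=a_iJa_j^*$.

For $z\in\CC^{d\times d}_{\sa}$, put
$$
	K(z)=J-\sum_j a_j^*za_j.
$$
We call $(z,t)\in\CC^{d\times d}_{\sa}\times\CC^{d\times m}$
\emph{admissible} if $z$ and $K(z)$ are invertible and $t$ solves the
real-linear equation
\begin{equation}
\label{eq:t}
	tK(z)-\sum_i a_it^*za_i=a_0.
\end{equation}
The objective function in our formulas is
\begin{equation}
\label{eq:h}
	h(z,t)=b+z^{-1}+tK(z)t^*+\sum_i a_i\big(K(z)^{-1}+t^*zt\big)a_i^*.
\end{equation}
These definitions depend on the $a_i$ only through the mean and covariance
of $X$. Finally, let $\nu(M)$ be the number of negative eigenvalues of a
self-adjoint matrix $M$, and define
$$
	\mathcal{Z}_\pm=\{(z,t)\text{ admissible}:\ \pm z>0,\ \nu(K(z))=\nu(J)\}.
$$

\begin{thm}
\label{thm:main}
For $P$ as in \eqref{eq:P}, we have
\begin{align*}
	\lmax(P)&=\inf_{(z,t)\in\mathcal{Z}_+}\lmax(h(z,t))
	=\max_\rho\inf_{(z,t)\in\mathcal{Z}_+}\Tr[\rho\,h(z,t)],\\
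	\lmin(P)&=\sup_{(z,t)\in\mathcal{Z}_-}\lmin(h(z,t))
	=\min_\rho\sup_{(z,t)\in\mathcal{Z}_-}\Tr[\rho\,h(z,t)],
\end{align*}
where $\rho$ ranges over the $d\times d$ matrices with $\rho\ge0$ and
$\Tr\rho=1$. In the first formula for each edge, it suffices to consider
pairs for which $h(z,t)\in\RR\id$ and $t$ is the only solution of
\eqref{eq:t}.
\end{thm}

When $J=\id$, the condition $\nu(K(z))=\nu(J)$ reads
$\sum_j a_j^*za_j<\id$, and it is automatic for $z<0$. If moreover
$a_0=0$, then $t=0$ solves \eqref{eq:t}, and we recover
Theorem~\ref{thm:pvh}. Lehner's formula is a special case as well. Given
self-adjoint matrices $c_i$, take
$x=[\,\id\ \ \frac12\sum_i c_i\otimes s_i\,]$ and
$J=\big[\begin{smallmatrix}0&\id\\ \id&0\end{smallmatrix}\big]$, so that
$P=b+\sum_i c_i\otimes s_i$. Then $\nu(K(z))=\nu(J)$ for all $z$, the
solution of \eqref{eq:t} is $t=[\,\frac12\sum_i c_izc_i\ \ \id\,]$, and
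$h(z,t)=b+z^{-1}+\sum_i c_izc_i$.

For the lower edge of $xx^*+b$, the variable $t$ can be eliminated
altogether.

\begin{cor}
\label{cor:sing}
Let $J=\id$. For every $z<0$, equation \eqref{eq:t} has exactly one
solution $t(z)$, and
$$
	\lmin(xx^*+b)=\sup_{z<0}\,\lmin\big(h(z,t(z))\big).
$$
In particular, the right-hand side equals $\smin(x)^2$ when $b=0$.
\end{cor}

\begin{proof}
Put $u=-z>0$ and $H_i=ta_i^*+a_it^*$. The left-hand side of \eqref{eq:t}
is then $t+\sum_i H_iua_i$. As $uH_iu$ is self-adjoint,
$$
	\mathrm{Re}\Tr\Big[t^*u\Big(t+\sum_i H_iua_i\Big)\Big]
	=\Tr[t^*ut]+\frac12\sum_i\Tr\big[(u^{1/2}H_iu^{1/2})^2\big],
$$
which is positive for $t\ne0$. Thus the left-hand side of \eqref{eq:t} is
an injective, hence bijective, real-linear function of $t$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

For example, let $x=\mu+s_1$ with $\mu\in\RR$, and $b=0$. Then
$t(z)=\mu/(1-2z)$ and $h=\frac{1}{z(1-z)}+\frac{\mu^2}{(1-2z)^2}$, whose
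supremum over $z<0$ is $(|\mu|-2)_+^2$, as it should be. If $X-a_0$ is
circularly symmetric, that is, $\sum_i a_iMa_i=0$ for all
$M\in\CC^{m\times d}$, there is no equation to solve: $t=a_0K^{-1}$ with
$K=K(z)$, and
$$
	h=b+z^{-1}+a_0K^{-1}a_0^*+
	\sum_i a_i\big(K^{-1}+K^{-1}a_0^*za_0K^{-1}\big)a_i^*.
$$

\subsection{Spectral gaps}

Let $\tau$ be the trace on the von Neumann algebra $\mathcal{M}$ generated
by $s_1,\ldots,s_n$. For $k=0,\ldots,d$, the $k$th gap of $P$ is
$$
	I_k=\big\{\lambda\in\RR\backslash\spc(P):\
	({\Tr}\otimes\tau)\big[1_{(\lambda,\infty)}(P)\big]=k\big\}.
$$
Thus $I_0=(\lmax(P),\infty)$ and $I_d=(-\infty,\lmin(P))$, while the other
gaps may be empty. It is known that these sets cover
$\RR\backslash\spc(P)$ \cite{HST06}; this will also follow from our proof.

To an admissible $\zeta=(z,t)$ we attach its \emph{index}
$\nu(z)+\nu(K(z))-\nu(J)$ and the matrix
\begin{equation}
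\label{eq:g}
	g(\zeta)=\begin{bmatrix} z & zt\\ t^*z & K(z)^{-1}+t^*zt\end{bmatrix}.
\end{equation}
A \emph{$k$-bracket} is a pair $(\zeta,\zeta')$, both admissible and of
index $k$, such that
$$
	g(\zeta)\le g(\zeta')\qquad\text{and}\qquad h(\zeta)>h(\zeta').
$$

\begin{thm}
\label{thm:gaps}
Let $P$ be as in \eqref{eq:P}. For $k=0,\ldots,d$, define
$$
	\lambda_k^-=\inf\lmax(h(\zeta')),\qquad
	\lambda_k^+=\sup\lmin(h(\zeta)),
$$
where $(\zeta,\zeta')$ ranges over all $k$-brackets,
$\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$. Then
$$
	I_k=\{\lambda\in\RR:\lambda_k^-<\lambda<\lambda_k^+\},\qquad
	\spc(P)=\RR\backslash(I_0\cup\cdots\cup I_d).
$$
If $a_0=0$, the same holds when only brackets with $t=t'=0$ are used.
\end{thm}

So the $k$th gap is nonempty exactly when $\lambda_k^-<\lambda_k^+$, and
then these numbers are its edges. This is a matrix form of the criterion
of Silverstein and Choi \cite{SC95}, by which the gaps of a sample
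covariance law are the images of the intervals on which the inverse Cauchy
transform decreases. For matrix coefficients, the gaps can be
characterized by the stability of solutions of the Dyson equation
\cite{AEK20}. A bracket replaces that stability condition by two matrix
inequalities.

Prescribing the index alone would not be enough. If
$P=s_1^2+\sigma^2s_2^2$ with $x=[\,s_1\ \ \sigma s_2\,]$ and $0<\sigma<1$,
then $(z,0)$ has index one for $1<z<\sigma^{-2}$, and $h(z,0)$ takes every
real value on this interval.

The same proof extends \eqref{eq:lehner} to all edges.

\begin{thm}
\label{thm:linear}
Let $P=c_0+\sum_i c_i\otimes s_i$ with
$c_0,\ldots,c_n\in\CC^{d\times d}_{\sa}$. The formulas of
Theorem~\ref{thm:gaps} hold with $h(z)=c_0+z^{-1}+\sum_i c_izc_i$, if a
$k$-bracket is taken to be a pair $(z,z')$ of invertible self-adjoint
matrices with $\nu(z)=\nu(z')=k$, $z\le z'$ and $h(z)>h(z')$.
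\end{thm}

\subsection{A reduction principle}

As in \cite{PvH25} and \cite[Lemma~7.1]{BCSV24}, symmetries of the model
reduce the number of variables. For $i=0,\ldots,n$, let
$$
	\tilde a_i=\begin{bmatrix}0&a_i\\ a_i^*&0\end{bmatrix}.
$$

\begin{lem}
\label{lem:reduction}
Let $\mathcal{C}$ be a unital $*$-subalgebra of $\CC^{(d+m)\times(d+m)}$
that contains $\diag(\id,0)$, $\diag(b,J)$ and $\tilde a_0$, and such that
$\sum_i\tilde a_ic\,\tilde a_i\in\mathcal{C}$ for all $c\in\mathcal{C}$.
Then Theorems~\ref{thm:main} and \ref{thm:gaps} remain true if only those
admissible $\zeta$ with $g(\zeta)\in\mathcal{C}$ are used.
\end{lem}

As an illustration, we compute the pseudospectrum of the free model of a
square matrix with independent entries and any variance profile.

\begin{cor}
\label{cor:indep}
Let $x=\diag(\mu_1,\ldots,\mu_d)+\sum_{i,j=1}^d\sigma_{ij}e_ie_j^*\otimes
s_{ij}$, where $\mu_i\in\CC$, $\sigma_{ij}\ge0$, and $(s_{ij})$ is a free
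semicircular family. Then
$$
	\smin(x)^2=\sup_{v\in(-\infty,0)^d}\,\min_{1\le i\le d}\Bigg(
	\frac1{v_i}+\kappa_ir_i+
	\sum_{j=1}^d\sigma_{ij}^2\bigg(\frac1{\kappa_j}+v_jr_j\bigg)\Bigg),
$$
where
$$
	\kappa_j=1-\sum_{i=1}^d\sigma_{ij}^2v_i,\qquad
	r_j=\frac{(\mathrm{Re}\,\mu_j)^2}{(\kappa_j-\sigma_{jj}^2v_j)^2}
	+\frac{(\mathrm{Im}\,\mu_j)^2}{(\kappa_j+\sigma_{jj}^2v_j)^2}.
$$
\end{cor}

\begin{proof}
Take $J=\id$ and $b=0$. Lemma~\ref{lem:reduction} applies to the algebra
of $2\times2$ block matrices with diagonal blocks, so we may assume that
$z=\diag(v_j)$ and $t=\diag(t_j)$. Then $K(z)=\diag(\kappa_j)$, and
\eqref{eq:t} becomes $\kappa_jt_j-\sigma_{jj}^2v_j\bar t_j=\mu_j$. Since
$\kappa_j\pm\sigma_{jj}^2v_j\ge1$, there is a unique solution, and
$|t_j|^2=r_j$. Substitute this into \eqref{eq:h}.
\end{proof}

\subsection{Organization of this note}

Section~\ref{sec:prelim} collects facts on Schur complements and the Fock
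space, and relates $h$ to a linearization of $P$. In \S\ref{sec:outer} we
show that each element of $\mathcal{Z}_\pm$ bounds $P$ from one side, and
in \S\ref{sec:interior} that each bracket certifies invertibility. In
\S\ref{sec:cauchy} we use the matrix Cauchy transform to see that these
bounds are sharp, which completes the proofs. We use neither
\eqref{eq:lehner} nor Theorem~\ref{thm:pvh}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Schur complements and inertia}

The trace $\tau$ is faithful and normal. For self-adjoint
$u\in\CC^{r\times r}\otimes\mathcal{M}$, let
$$
	\nu(u)=({\Tr}\otimes\tau)\big[1_{(-\infty,0)}(u)\big],
$$
which agrees with the earlier definition when $u$ is a matrix. Along a
norm-continuous path of invertible self-adjoint elements, $\nu$ is
constant: the spectral projections vary continuously in norm, and nearby
projections are unitarily equivalent. The next two lemmas are standard.

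\begin{lem}
\label{lem:schur}
Let $M=\big[\begin{smallmatrix}A&B\\ B^*&D\end{smallmatrix}\big]$ be a
bounded operator with $D$ self-adjoint and invertible, and let
$S=A-BD^{-1}B^*$. Then $M$ is invertible if and only if $S$ is, in which
case
\begin{equation}
\label{eq:inverse}
	M^{-1}=\begin{bmatrix}\id&0\\ -D^{-1}B^*&\id\end{bmatrix}
	\begin{bmatrix}S^{-1}&0\\ 0&D^{-1}\end{bmatrix}
	\begin{bmatrix}\id&-BD^{-1}\\ 0&\id\end{bmatrix}.
\end{equation}
If in addition $M$ is a self-adjoint matrix over $\mathcal{M}$, then
$\nu(M)=\nu(S)+\nu(D)$.
\end{lem}

\begin{proof}
Let $U_\theta=\big[\begin{smallmatrix}\id&0\\ \theta D^{-1}B^*&\id
\end{smallmatrix}\big]$, which is invertible. Then
$M=U_1^*\diag(S,D)U_1$. For the last claim, use the path
$U_\theta^*\diag(S,D)U_\theta$, $0\le\theta\le1$.
\end{proof}

The roles of the two diagonal blocks can of course be exchanged.

\begin{lem}
\label{lem:order}
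Let $u\le w\le v$ be self-adjoint elements of
$\CC^{r\times r}\otimes\mathcal{M}$. If $u,v$ are invertible and
$\nu(u)=\nu(v)$, then $w$ is invertible, $\nu(w)=\nu(u)$, and
$v^{-1}\le w^{-1}\le u^{-1}$.
\end{lem}

\begin{proof}
For $c\in\RR$, the ranges of $1_{(-\infty,c)}(w)$ and $1_{[c,\infty)}(u)$
intersect trivially, so their traces sum to at most $r$. This gives
$\nu(w-c)\le\nu(u-c)$, and likewise $\nu(v-c)\le\nu(w-c)$. Hence
$\nu(w-c)=\nu(u)$ for all $c$ near zero. By faithfulness, $w$ has no
spectrum near zero. The same applies to $w_\theta=u+\theta(w-u)$ for
$0\le\theta\le1$, and
$\frac{d}{d\theta}w_\theta^{-1}=-w_\theta^{-1}(w-u)w_\theta^{-1}\le0$.
Thus $w^{-1}\le u^{-1}$, and similarly $v^{-1}\le w^{-1}$.
\end{proof}

\subsection{The Fock space}
\label{sec:fock}

We realize the semicircular family as in \cite[Lecture~7]{NS06}. The
Hilbert space $\mathcal{F}$ has an orthonormal basis that consists of the
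words $e_{i_1}\otimes\cdots\otimes e_{i_j}$ in the letters
$e_1,\ldots,e_n$, including the empty word $\Omega$. The operator $l_i$
prepends the letter $e_i$, so that $l_i^*l_j=1_{i=j}\id$. Then
$s_i=l_i+l_i^*$ and $\tau=\langle\Omega,\,\cdot\,\Omega\rangle$. For an
operator $M$ on $\CC^r\otimes\mathcal{F}$, let $E[M]\in\CC^{r\times r}$ be
its compression to $\CC^r\otimes\Omega$.

Given $c_1,\ldots,c_n\in\CC^{r\times r}_{\sa}$, define
$$
	\ell=\sum_i c_i\otimes l_i,\qquad y=\ell+\ell^*,\qquad
	\eta(g)=\sum_i c_igc_i,\qquad f(g)=g^{-1}+\eta(g).
$$
We have $\ell^*g\ell=\eta(g)$ for every matrix $g$. Therefore, if $g$ is
self-adjoint and invertible,
\begin{equation}
\label{eq:factor}
	f(g)-y=(g^{-1}-\ell)^*g\,(g^{-1}-\ell)=(\id-\ell^*g)(g^{-1}-\ell).
\end{equation}
For $g>0$, this is the familiar factorization behind the upper bound in
\eqref{eq:lehner}. We will use it for indefinite $g$.

The following lemma combines the matrix Dyson equation \cite{Leh99,HT05}
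with the band mass formula of Alt, Erd\H{o}s and Kr\"uger
\cite[Proposition~2.6]{AEK20}. We include a proof, whose first step is
needed again in \S\ref{sec:interior}.

\begin{lem}
\label{lem:dyson}
Let $w\in\CC^{r\times r}_{\sa}$ be such that $w-y$ is invertible. Then
$g=E[(w-y)^{-1}]$ is invertible, $f(g)=w$, and $\nu(g)=\nu(w-y)$.
\end{lem}

\begin{proof}
Sorting words by their last letter gives
$\mathcal{F}=\CC\Omega\oplus\bigoplus_i(\mathcal{F}\otimes e_i)$. In this
decomposition,
\begin{equation}
\label{eq:tree}
	w-y=\begin{bmatrix}w&-C^*\\ -C&\id_n\otimes(w-y)\end{bmatrix},
	\qquad Cu=(c_iu\otimes\Omega)_{i=1}^n.
\end{equation}
The Schur complement of the lower right block is $w-\eta(g)$. By
Lemma~\ref{lem:schur}, it is invertible with inverse $g$. This proves the
first two claims.

For $u\in\CC^r$, let $Ru=(w-y)^{-1}(u\otimes\Omega)$. By
\eqref{eq:inverse}, we have $Ru=(gu,(Rc_igu)_{i=1}^n)$. By induction, the
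coefficient of $e_{i_j}\otimes\cdots\otimes e_{i_1}$ in $Ru$ is
$gc_{i_j}\cdots gc_{i_1}gu$. In other words, the component of $Ru$ on the
words of length $j$ is $(g\ell)^j(gu\otimes\Omega)$, and this vector must
tend to zero as $j\to\infty$. Since $((g\ell)^j)^*(g\ell)^j$ has the form
$m_j\otimes\id$ for a matrix $m_j\ge0$, and $g$ is invertible, it follows
that $\|(g\ell)^j\|\to0$. Thus $g\ell$ has spectral radius less than one,
and
$$
	g^{-1}+\theta^2\eta(g)-\theta y=
	(g^{-1}-\theta\ell)^*g\,(g^{-1}-\theta\ell)
$$
is invertible for $0\le\theta\le1$. This path joins $g^{-1}$ to $w-y$ in
$\CC^{r\times r}\otimes\mathcal{M}$.
\end{proof}

\subsection{Linearization}
\label{sec:lin}

Whenever $P$ is as in \eqref{eq:P}, we use the notation of
\S\ref{sec:fock} with $r=d+m$ and $c_i=\tilde a_i$. For
$B\in\CC^{d\times d}$, let
$$
	w(B)=\begin{bmatrix}B-b&-a_0\\ -a_0^*&J\end{bmatrix},
	\qquad\text{so that}\qquad
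	w(B)-y=\begin{bmatrix}B-b&-x\\ -x^*&J\end{bmatrix}.
$$
By Lemma~\ref{lem:schur}, $w(B)-y$ is invertible if and only if $B-P$ is.
If this is so and $B$ is self-adjoint, then
\begin{equation}
\label{eq:nulin}
	\nu(w(B)-y)=\nu(B-P)+\nu(J).
\end{equation}
The next lemma explains the definitions in the introduction. We denote the
left-hand side of \eqref{eq:t} by $T_z(t)$.

\begin{lem}
\label{lem:param}
Let $z\in\CC^{d\times d}_{\sa}$ and $K=K(z)$ be invertible, let
$t\in\CC^{d\times m}$, and define $h=h(z,t)$ and $g=g(z,t)$ by
\eqref{eq:h} and \eqref{eq:g}. Then $g$ is invertible,
$\nu(g)=\nu(z)+\nu(K)$, and
$$
	f(g)=\begin{bmatrix}h-b&-T_z(t)\\ -T_z(t)^*&J\end{bmatrix}.
$$
In particular, $f(g)=w(B)$ if and only if $(z,t)$ is admissible and $h=B$.
\end{lem}

\begin{proof}
The first two claims follow from
\begin{equation}
\label{eq:ldu}
	g=\begin{bmatrix}\id&0\\ t^*&\id\end{bmatrix}
	\begin{bmatrix}z&0\\ 0&K^{-1}\end{bmatrix}
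	\begin{bmatrix}\id&t\\ 0&\id\end{bmatrix}.
\end{equation}
For the third, add the two matrices
$$
	g^{-1}=\begin{bmatrix}z^{-1}+tKt^*&-tK\\ -Kt^*&K\end{bmatrix},\quad
	\eta(g)=\sum_i\begin{bmatrix}a_i(K^{-1}+t^*zt)a_i^*&a_it^*za_i\\
	a_i^*zta_i^*&a_i^*za_i\end{bmatrix}
$$
and use the definitions of $h$, $T_z$ and $K$.
\end{proof}

\section{The outer edges}
\label{sec:outer}

In this section we prove one half of Theorem~\ref{thm:main}. The
difficulty is that $g(z,t)$ is in general indefinite, as happens already
for the smallest singular value, so that \eqref{eq:factor} has no sign.
However, when we pass from the linearization back to $P$, the two
components of the factor $g^{-1}-\ell$ become related by an annihilation
operator. This allows the two terms of opposite sign to be combined.

\begin{lem}
\label{lem:square}
Let $(z,t)$ be admissible and $\alpha=\sum_i a_i\otimes l_i$. There is a
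bounded operator $\Phi$ on $\CC^d\otimes\mathcal{F}$ such that
$$
	h(z,t)-P=\Phi^*\big(z^{-1}+\alpha K(z)^{-1}\alpha^*\big)\Phi.
$$
\end{lem}

\begin{proof}
Let $h,g,K$ be as in Lemma~\ref{lem:param}, so that $f(g)=w(h)$. Define
$$
	V=\begin{bmatrix}\id\\ Jx^*\end{bmatrix},\qquad
	Y=\begin{bmatrix}Y_1\\ Y_2\end{bmatrix}=(g^{-1}-\ell)V,\qquad
	\Phi=z(Y_1+tY_2).
$$
Note that $\Phi$ is the upper block of $gY$. By $J^2=\id$ and
\eqref{eq:factor},
$$
	\begin{bmatrix}h-P\\ 0\end{bmatrix}=(w(h)-y)V=Y-\ell^*gY.
$$
The lower block row of $\ell^*$ is $[\,\alpha^*\ \ 0\,]$, so the lower
block of this identity reads $Y_2=\alpha^*\Phi$. Using \eqref{eq:factor}
once more, and then \eqref{eq:ldu}, we obtain
$$
	h-P=V^*(w(h)-y)V=Y^*gY=\Phi^*z^{-1}\Phi+Y_2^*K^{-1}Y_2.
$$
Substituting $Y_2=\alpha^*\Phi$ concludes the proof.
\end{proof}

The middle factor involves neither $a_0$ nor $t$, and its sign can be
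found by counting eigenvalues.

\begin{prop}
\label{prop:outer}
We have $P\le h(z,t)$ for all $(z,t)\in\mathcal{Z}_+$, and $P\ge h(z,t)$
for all $(z,t)\in\mathcal{Z}_-$.
\end{prop}

\begin{proof}
Let $A\in\CC^{nd\times m}$ be the block column with entries
$a_1,\ldots,a_n$, and $K=K(z)$. Sorting words by their first letter gives
$\mathcal{F}=\CC\Omega\oplus(\CC^n\otimes\mathcal{F})$, and accordingly
$$
	z^{-1}+\alpha K^{-1}\alpha^*=z^{-1}\oplus(W\otimes\id),\qquad
	W=\id_n\otimes z^{-1}+AK^{-1}A^*.
$$
The two Schur complements of the matrix
$$
	\begin{bmatrix}\id_n\otimes z^{-1}&A\\ A^*&-K\end{bmatrix}
$$
are $W$ and $-K-\sum_i a_i^*za_i=-J$. By Lemma~\ref{lem:schur}, $W$ is
invertible and
$$
	\nu(W)+\nu(-K)=n\,\nu(z)+\nu(-J).
$$
On $\mathcal{Z}_\pm$ we have $\nu(-K)=\nu(-J)$, and so $\nu(W)=n\,\nu(z)$.
Hence $W>0$ if $z>0$, and $W<0$ if $z<0$. The claim follows from
Lemma~\ref{lem:square}.
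\end{proof}

\section{The interior edges}
\label{sec:interior}

In an interior gap, $\lambda-P$ has no sign, so a different certificate is
needed. We use the map $\gamma\mapsto(w-\eta(\gamma))^{-1}$, whose
iteration solves the Dyson equation off the real axis \cite{HRS07}. A
bracket provides an interval of self-adjoint matrices that this map leaves
invariant, and this forces finite truncations of $w-y$ to be invertible.

We begin in the general setting of \S\ref{sec:fock}. Let $\mathcal{F}_N$
be the span of the words of length at most $N$, and let $\pi_N$ be the
projection onto the span of the words of length exactly $N$.

\begin{lem}
\label{lem:trunc}
Let $g,g',w\in\CC^{r\times r}_{\sa}$, with $g,g'$ invertible, satisfy
$$
	g\le g',\qquad \nu(g)=\nu(g'),\qquad f(g')\le w\le f(g).
$$
Let $y_N$ be the sum of $\eta(g)\otimes\pi_N$ and the compression of $y$
to $\CC^r\otimes\mathcal{F}_N$. Then $w-y_N$ is invertible for all
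$N\ge0$. If moreover $\sup_N\|(w-y_N)^{-1}\|<\infty$, then $w-y$ is
invertible and $\nu(w-y)=\nu(g)$.
\end{lem}

\begin{proof}
Write $[g,g']$ for the set of self-adjoint $\gamma$ with
$g\le\gamma\le g'$. As $\eta$ preserves order, every $\gamma\in[g,g']$
satisfies
$$
	(g')^{-1}\le w-\eta(g')\le w-\eta(\gamma)\le w-\eta(g)\le g^{-1}.
$$
By Lemma~\ref{lem:order}, $w-\eta(\gamma)$ is invertible and its inverse
lies in $[g,g']$.

We show by induction that $w-y_N$ is invertible and that
$g_N=E[(w-y_N)^{-1}]$ lies in $[g,g']$. For $N=0$ this holds because
$w-y_0=w-\eta(g)$. For $N\ge1$, the operator $w-y_N$ has the block form
\eqref{eq:tree} with $\id_n\otimes(w-y_{N-1})$ in the lower right corner.
The Schur complement of this block is $w-\eta(g_{N-1})$. Thus $w-y_N$ is
invertible and $g_N=(w-\eta(g_{N-1}))^{-1}\in[g,g']$.

Suppose now that $\|(w-y_N)^{-1}\|\le c$ for all $N$. If $\psi$ is
supported on finitely many words, then $y_N\psi=y\psi$ for large $N$, so
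$\|\psi\|\le c\|(w-y)\psi\|$. Such $\psi$ are dense and $w-y$ is
self-adjoint, so $w-y$ is invertible. The uniformly bounded operators
$(w-y_N)^{-1}$, extended by zero, converge to $(w-y)^{-1}$ on the dense
set of vectors $(w-y)\psi$, and therefore strongly. Consequently
$E[(w-y)^{-1}]=\lim_Ng_N\in[g,g']$. Lemmas~\ref{lem:dyson} and
\ref{lem:order} now give $\nu(w-y)=\nu(E[(w-y)^{-1}])=\nu(g)$.
\end{proof}

The uniform bound is supplied by the strict inequality in the definition
of a bracket.

\begin{prop}
\label{prop:bracket}
In the setting of Theorem~\ref{thm:gaps} or of Theorem~\ref{thm:linear},
let $(\zeta,\zeta')$ be a $k$-bracket, and let $B\in\CC^{d\times d}_{\sa}$
satisfy $h(\zeta')<B<h(\zeta)$. Then $B-P$ is invertible and
$\nu(B-P)=k$.
\end{prop}

\begin{proof}
Choose $\varepsilon>0$ so that $h(\zeta')\le B+\theta\id\le h(\zeta)$ for
all $\theta\in[-\varepsilon,\varepsilon]$.

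In the setting of Theorem~\ref{thm:linear}, apply Lemma~\ref{lem:trunc}
with $g=z$, $g'=z'$ and $w=B-c_0+\theta\id$. It shows that the
self-adjoint operator $B-c_0-y_N$ has no spectrum in
$[-\varepsilon,\varepsilon]$. Its inverse thus has norm at most
$1/\varepsilon$, and the second part of the lemma gives the claim.

In the setting of Theorem~\ref{thm:gaps}, let $\zeta=(z,t)$, $g=g(\zeta)$
and $g'=g(\zeta')$. By Lemma~\ref{lem:param}, we have
$\nu(g)=\nu(g')=k+\nu(J)$ and
$$
	f(g')=w(h(\zeta'))\le w(B+\theta\id)\le w(h(\zeta))=f(g).
$$
So $w(B+\theta\id)-y_N$ is invertible for all $N$ and
$|\theta|\le\varepsilon$. With respect to $\CC^r=\CC^d\oplus\CC^m$, its
lower right block is
$$
	D_N=J\otimes(\id-\pi_N)+K(z)\otimes\pi_N,
$$
which is invertible with $\sup_N\|D_N^{-1}\|<\infty$. The Schur complement
of $D_N$ has the form $S_N+\theta\id$, where $S_N$ is self-adjoint and
does not depend on $\theta$. As it is invertible for all
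$|\theta|\le\varepsilon$, we have $\|S_N^{-1}\|\le1/\varepsilon$. Since
also $\sup_N\|y_N\|<\infty$, formula \eqref{eq:inverse} yields
$\sup_N\|(w(B)-y_N)^{-1}\|<\infty$. By Lemma~\ref{lem:trunc}, $w(B)-y$ is
invertible and $\nu(w(B)-y)=k+\nu(J)$. We conclude by \eqref{eq:nulin}.
\end{proof}

\section{The matrix Cauchy transform}
\label{sec:cauchy}

It remains to produce enough admissible pairs. For $P$ as in \eqref{eq:P}
and $\lambda\in\CC\backslash\spc(P)$, define
$$
	\Gamma(\lambda)=E\big[(w(\lambda\id)-y)^{-1}\big],\qquad
	G(\lambda)=E\big[(\lambda-P)^{-1}\big].
$$
Both functions are analytic on the connected set $\CC\backslash\spc(P)$,
and $G$ is the upper left block of $\Gamma$ by \eqref{eq:inverse}. The
following result extends the equation for $G$ that was found in
\cite[\S5]{PvH25} for $a_0=0$ and $J=\id$, and in \cite{FKN23} for $d=1$.

\begin{prop}
\label{prop:cauchy}
There is a dense subset $\Lambda$ of $\RR\backslash\spc(P)$ with the
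following property. For $\lambda\in\Lambda$ and $z=G(\lambda)$, equation
\eqref{eq:t} has a unique solution $t$, the pair $\zeta(\lambda)=(z,t)$ is
admissible of index $\nu(\lambda-P)$, and
$$
	g(\zeta(\lambda))=\Gamma(\lambda),\qquad
	h(\zeta(\lambda))=\lambda\id.
$$
\end{prop}

\begin{proof}
The determinant of the real-linear map $T_z$ is a polynomial in
$z\in\CC^{d\times d}_{\sa}$, so it extends to a complex polynomial
$\Delta$ on $\CC^{d\times d}$. We have $\Delta(0)\ne0$, as $T_0(t)=tJ$.
Because $\lambda G(\lambda)\to\id$ as $\lambda\to\infty$, the analytic
function $\Delta(G(\lambda))\det G(\lambda)$ is not identically zero, and
its zeros are isolated. Let $\Lambda$ be the set of
$\lambda\in\RR\backslash\spc(P)$ at which it does not vanish.

Fix $\lambda\in\Lambda$, so that $z=G(\lambda)$ and $T_z$ are invertible.
Write $\Gamma=\Gamma(\lambda)$ and $t=z^{-1}\Gamma_{12}$. By
Lemma~\ref{lem:dyson}, $\Gamma$ is invertible and
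$\Gamma^{-1}=w(\lambda\id)-\eta(\Gamma)$. The lower right block of this
identity is $(\Gamma^{-1})_{22}=K(z)$. On the other hand,
Lemma~\ref{lem:schur} shows that $\Gamma_{22}-t^*zt$ is invertible with
inverse $(\Gamma^{-1})_{22}$. Hence $K(z)$ is invertible and
$\Gamma=g(z,t)$. As $f(\Gamma)=w(\lambda\id)$, Lemma~\ref{lem:param} shows
that $(z,t)$ is admissible and $h(z,t)=\lambda\id$. Its index is
$\nu(\Gamma)-\nu(J)$, which equals $\nu(\lambda-P)$ by
Lemma~\ref{lem:dyson} and \eqref{eq:nulin}.
\end{proof}

The results of the introduction now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda\in\Lambda$ with $\lambda>\lmax(P)$. Then $G(\lambda)>0$ and
$\zeta(\lambda)$ has index zero, so $\zeta(\lambda)\in\mathcal{Z}_+$.
Next, choose a state $\varphi$ on $\CC^{d\times d}\otimes\mathcal{M}$ with
$\varphi(P)=\lmax(P)$, and let $\rho_0$ be the density matrix of its
restriction to $\CC^{d\times d}$. Proposition~\ref{prop:outer} gives the
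first inequality in
\begin{align*}
	\lmax(P)&\le\inf_{\zeta\in\mathcal{Z}_+}\Tr[\rho_0h(\zeta)]
	\le\sup_\rho\inf_{\zeta\in\mathcal{Z}_+}\Tr[\rho\,h(\zeta)]\\
	&\le\inf_{\zeta\in\mathcal{Z}_+}\lmax(h(\zeta))
	\le\lmax\big(h(\zeta(\lambda))\big)=\lambda.
\end{align*}
Letting $\lambda\downarrow\lmax(P)$ in $\Lambda$ proves both formulas for
the upper edge. It also proves the last assertion of the theorem, since
the pairs $\zeta(\lambda)$ have the two properties required there.

If $\lambda\in\Lambda$ and $\lambda<\lmin(P)$, then $G(\lambda)<0$ and
$\zeta(\lambda)$ has index $d$, so $\zeta(\lambda)\in\mathcal{Z}_-$. The
same argument, with the inequalities reversed, gives the lower edge.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gaps} and \ref{thm:linear}]
We start with Theorem~\ref{thm:gaps}. Note that $I_k$ consists of the real
$\lambda\notin\spc(P)$ with $\nu(\lambda-P)=k$, and is open. By
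Lemma~\ref{lem:dyson} and \eqref{eq:nulin}, $\nu(\lambda-P)$ is an integer
for all real $\lambda\notin\spc(P)$. Thus the $I_k$ cover
$\RR\backslash\spc(P)$.

Suppose that $\lambda_k^-<\lambda<\lambda_k^+$. Then some $k$-bracket
satisfies $h(\zeta')<\lambda\id$. For small $\delta>0$, the matrix
$B_-=h(\zeta')+\delta\id$ satisfies $h(\zeta')<B_-<h(\zeta)$ and
$B_-\le\lambda\id$. By Proposition~\ref{prop:bracket}, $B_--P$ is
invertible and $\nu(B_--P)=k$. In the same way, a $k$-bracket with
$h(\zeta)>\lambda\id$ yields $B_+\ge\lambda\id$ such that $B_+-P$ is
invertible and $\nu(B_+-P)=k$. Lemma~\ref{lem:order} applied to
$B_--P\le\lambda-P\le B_+-P$ shows that $\lambda\in I_k$.

Conversely, let $\lambda\in I_k$. Choose $\mu',\mu\in\Lambda$ with
$\mu'<\lambda<\mu$ and $[\mu',\mu]\subset I_k$. On this interval $\Gamma$
is nonincreasing, since its derivative at $\theta$ is
$-E[R\diag(\id,0)R]$ with $R=(w(\theta\id)-y)^{-1}$. Hence
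$(\zeta(\mu),\zeta(\mu'))$ is a $k$-bracket by
Proposition~\ref{prop:cauchy}, and
$$
	\lambda_k^-\le\mu'<\lambda<\mu\le\lambda_k^+.
$$
If $a_0=0$, this bracket has $t=t'=0$, by uniqueness of the solution of
\eqref{eq:t}.

For Theorem~\ref{thm:linear}, argue in the same way with
$\zeta(\mu)$ and $\Gamma(\mu)$ both replaced by $z(\mu)=E[(\mu-P)^{-1}]$.
This function is nonincreasing on each gap, and Lemma~\ref{lem:dyson}
gives $h(z(\mu))=\mu\id$ and $\nu(z(\mu))=\nu(\mu-P)$ for all real
$\mu\notin\spc(P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
In the preceding proofs, sharpness was established using only the pairs
$\zeta(\lambda)$. It is therefore enough to show that
$\Gamma(\lambda)\in\mathcal{C}$, and by analyticity we need only do so for
large real $\lambda$.

Let $w=w(\lambda\id)\in\mathcal{C}$. For large $\lambda$ it is invertible,
with $w^{-1}\in\mathcal{C}$, and $w^{-1}\to\diag(0,J)$ as
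$\lambda\to\infty$ by \eqref{eq:inverse}. The diagonal blocks of $y$
vanish, so $(w^{-1}y)^2\to0$. Thus for large $\lambda$,
$$
	\Gamma(\lambda)=\sum_{j=0}^\infty
	E\big[\big(w^{-1}(\ell+\ell^*)\big)^jw^{-1}\big].
$$
Expand each term, and repeatedly replace a factor $\ell^*c\,\ell$ with
$c\in\mathcal{C}$ by $\eta(c)\in\mathcal{C}$. What remains is either an
element of $\mathcal{C}$, or a product that contains $\ell$ or $\ell^*$
and has every $\ell$ to the left of every $\ell^*$. Products of the second
kind are annihilated by $E$, because $l_i^*\Omega=0$.
\end{proof}

\begin{rem}
Proposition~\ref{prop:cauchy} says that $G$ has a rational left inverse,
which is the reason that our formulas are explicit. This already fails for
the cubic $P=s_1^3$. Indeed, partial fractions and the Cauchy transform of
the semicircle law give
$$
	G(\mu^3)=-\frac{1}{6\mu^3}\sum_{\omega^3=1}
	\omega\mu\sqrt{(\omega\mu)^2-4}
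$$
for large $\mu$. The six branch points are distinct, so continuation along
a suitable loop in $\mu$ changes the sign of all three roots. If $h$ were
rational with $h(G(\lambda))=\lambda$, we would thus also have
$h(-G(\lambda))=\lambda$. But $G$ is odd, so $h(-G(\lambda))=-\lambda$.
\end{rem}

\end{document}
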